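# Pilot-Free ISAC with Long Gaussian-Coded Messages: An Oblivious Jammer Costs One Antenna, an Informed Jammer Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrated sensing and communication (ISAC) receiver with $N$ antennas observes one record of $L$ samples per antenna. The record contains the echoes of $K$ off-the-grid targets, each carrying $T$ unknown symbols, and jammers with unknown bearings, arbitrary waveforms and unlimited power. Of these jammers, $R_o$ are oblivious of the coding matrix and $R_i$ know everything. We show that, for long messages, the threshold for joint localization and decoding is $KT=(N-R_o-2R_i)L$. Below it, a polynomial-time receiver localizes every target and recovers the messages with small average error. Its only false targets lie in the directions of informed jammers, and without such jammers it is exact in the noiseless case. We assume a Gaussian coding matrix, $N-R_o-2R_i\ge2$, $T$ bounded away from $L$, and a delay-Doppler separation of order $(\log L)/L$. We also require $L/K$ and the signal-to-noise ratio to exceed a fixed polynomial in $N$, $\log L$, the conditioning of the scene, and the inverses of the accuracy and of the margin to the threshold. Above the threshold, no receiver can recover Gaussian messages. Our guarantee admits mainlobe jammers, against which we prove that atomic norm demixing fails for every regularization parameter.

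## I. Introduction

A bistatic ISAC receiver has to estimate the delays, Doppler shifts and angles of the targets from echoes whose waveforms it does not know, because they carry the data. Pilots and reference links remove this difficulty, but they consume bandwidth and may be blocked.

Atomic norm minimization recovers continuous parameters without a grid [2], [3], including the delay-Doppler pairs of a known waveform [4]. Lifting extends it to unknown waveforms in a known random subspace [5], [6]. In the delay-Doppler setting, Suliman and Dai [7] proved recovery from a number of samples of order $KT$, up to logarithmic factors. More recent work treats semi-blind bistatic sensing [8] and the degrees of freedom of sparse channels without channel knowledge [9]. These works do not address jamming.

Valiulahi, Masouros and Petropulu [1] proposed lifted atomic norm minimization (LANM) as a multi-antenna ISAC receiver. They added a second atomic norm for jammers, observed a phase transition numerically, and left its proof open. Established methods of jammer suppression use target-free training data [10], a secret subspace in which the legitimate signal is known to be absent [11], or pilots [12]. None of these is directly available when the data, the delays and the Doppler shifts are all unknown.

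We ask how much data a pilot-free receiver can recover under jamming. The answer depends on what the jammers know. An *oblivious* jammer chooses its waveform independently of the coding matrix. An *informed* jammer may use the code, the scene, the messages and the noise. A repeater is one example. Put

$$M=N-R_o-2R_i. \tag{1}$$

Our results are as follows.

- For a Gaussian code, separated targets and $M\ge2$, one polynomial-time receiver localizes and decodes whenever $KT\le(1-\delta)ML$ and $T\le(1-\delta)L$. It needs $L/K$ and the signal-to-noise ratio to be polynomially large in $N$, $\log L$, $1/\delta$, the inverse accuracy and the conditioning of the scene (Theorem 1). It is not told which jammers are informed.
- If $KT\ge(1+\delta)ML$, every receiver makes an error of order $\delta$ in mean square on Gaussian messages, even if it is given the target parameters (Theorem 2).
- Under the conditions of Theorem 1 with $R_i=0$, the error is proportional to the noise (Theorem 3).
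- For long messages, the demixing program of [1] fails when a single oblivious jammer is within $1/(7N)$ of a single target (Proposition 1).

To our knowledge these are the first recovery guarantees for this model with jammers.

The count (1) has precedents in coding theory. Hidden and omniscient adversaries cost one and two dimensions in network coding [13], and a similar gap separates random from worst-case errors in interleaved Reed-Solomon codes [14]. We borrow the linearization of the error locator from Welch and Berlekamp [15], whose array counterpart is spatial smoothing [16]. We also use monopulse probing [17], Forster's scaling [18], and intrinsic freeness [19].

The new difficulty is that the subspace containing the signal depends on $3K$ unknown continuous parameters, and the jammers can corrupt their estimates. Our receiver never estimates the jammers. It searches a convex set of spatial filters, and we prove that every feasible filter gives a correct answer away from the informed bearings.

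We write $e(x)=e^{i2\pi x}$, and $(\cdot)^H$ for the conjugate transpose. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Distances between parameters are wrap-around distances.

## II. System Model and Problem Formulation

Let $F$ be the unitary DFT matrix of size $L$ and let $\Lambda(x)=\operatorname{diag}(e(lx))_{0\le l<L}$. The delay-Doppler shift and the steering vector of an $n$-element uniform linear array are

$$\Pi(\tau,\nu)=\Lambda(\nu)F^H\Lambda(-\tau)F,\qquad a_n(\phi)=(e(r\phi))_{0\le r<n}.$$

We describe a target by $\xi=(L\tau,L\nu,\phi)$, so that delay and Doppler are measured in resolution cells. Given a coding matrix $D\in\mathbb C^{L\times T}$, its echo with message $g\in\mathbb C^T$ is

$$\Theta_n(\xi,g)=a_n(\phi)\,(\Pi(\tau,\nu)Dg)^T .$$

With $R=R_o+R_i$ jammers and noise $W$, the receiver observes

$$Y=\sum_{k=1}^K\Theta_N(\xi_k,g_k)+\sum_{r=1}^R a_N(\psi_r)p_r^T+W\in\mathbb C^{N\times L}. \tag{2}$$

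Up to indexing, this is the model of [1]. There the angle of departure enters through a scalar factor, which we absorb into $g_k$ together with the complex gain. The task is to estimate the pairs $(\xi_k,g_k)$. We abbreviate $\Pi_k=\Pi(\tau_k,\nu_k)$.

A vector $q\in\mathbb C^{d+1}$ defines the polynomial $q(\phi)=\sum_l q_le(l\phi)$. It also defines a spatial filter on matrices with $n$ rows,

$$q*Y=\sum_{l=0}^d q_lY_l,$$

where $Y_l$ consists of rows $l,\dots,l+n-d-1$ of $Y$. Then $\|q*Y\|_F\le\|q\|_1\|Y\|_F$, and

$$q*(a_n(\phi)x^T)=q(\phi)\,a_{n-d}(\phi)x^T,\qquad p*(q*Y)=(pq)*Y. \tag{3}$$

Let $q_{\rm all}$ be the polynomial $\prod_r(e(\phi)-e(\psi_r))$, scaled so that its coefficient vector has norm one. Define $q_{\rm inf}$ in the same way using only the informed jammers, with $q_{\rm inf}=1$ if there are none. The receiver knows neither polynomial.

## III. Conditions of Solvability Under Jamming

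Fix $\delta,\eta,\varepsilon\in(0,1/2]$ and $L\ge3$.

**Assumption 1.** The entries of $D$ are independent $\mathcal{CN}(0,1/L)$ variables. The targets, messages, jammer bearings, oblivious waveforms and noise are jointly independent of $D$. The informed waveforms are unrestricted.

**Assumption 2.** For a sufficiently large absolute constant $C_0$ and all $k\ne k'$,

$$\max(|\tau_k-\tau_{k'}|,|\nu_k-\nu_{k'}|)\ge \frac{C_0\log L}{\delta L}.$$

**Assumption 3.** For all $k$,

$$\eta\le\|g_k\|\le1,\qquad |q_{\rm all}(\phi_k)|\ge\eta,\qquad |q_{\rm inf}(\phi_k)|\ge\eta .$$

Moreover, there is an $M\times M$ matrix $G$ with singular values in $[\eta,1]$ such that the unit vectors $b_k=Ga_M(\phi_k)/\|Ga_M(\phi_k)\|$ satisfy

$$\sum_k b_kb_k^H\preceq(1+\delta/2)\max(1,K/M)\,I. \tag{4}$$

The messages need not be random, and they may all be multiples of one vector. The number $1/\eta$ is the conditioning of the scene. After the messages are scaled, Assumption 3 holds for some $\eta>0$ whenever they are nonzero and the target bearings differ from each other and from the jammer bearings (Appendix F). This $\eta$ does not depend on $L$, $T$, or the powers and waveforms of the jammers.

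A jammer may lie well inside the beam of a target. For a single jammer, $|q_{\rm all}(\phi)|\ge2\sqrt2\,|\phi-\psi_1|$. No separation between jammers is imposed.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Gamma=N\log L/(\delta\eta\varepsilon)$. Suppose that Assumptions 1–3 hold, that $M\ge2$, and that*

$$\max(K,M)\,T\le(1-\delta)ML,\qquad L\ge K\Gamma^{C},\qquad \|W\|_F\le\sqrt K\,\Gamma^{-C}. \tag{5}$$

*The polynomial-time receiver of Section IV is given $Y,D,K,R,\delta,\eta,\varepsilon$. With probability at least $1-L^{-10}$, simultaneously for all informed waveforms, it returns a list with one entry $(\hat\xi_k,\hat g_k)$ for each target, such that*

$$\max_k\|\hat\xi_k-\xi_k\|_\infty\le\varepsilon,\qquad \frac1K\sum_k\|\hat g_k-g_k\|^2\le\varepsilon^2 .$$

*Every other entry has a bearing $\hat\phi$ with $|q_{\rm inf}(\hat\phi)|\le\varepsilon\eta$. If $R_i=0$, there are no other entries.*

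We call the other entries *ghosts*. They cannot be ruled out, since an informed jammer that transmits $\Pi(\tau,\nu)Dg$ produces exactly the echo of a target.

The theorem holds for every $T\ge1$. When $T\ge N\Gamma^C$, the second condition in (5) follows from the first. Thus, for fixed $N,\delta,\eta,\varepsilon$, messages of polylogarithmic length are long enough, and $K$ may be nearly linear in $L$. The next theorem shows that the constant in the first condition cannot be improved.

**Theorem 2.** *Let $M_+=\max(M,0)$ and $KT>M_+L$. Fix any target parameters and any distribution of $D$. Fix $R_o+2R_i$ distinct bearings, consisting of $R_o$ oblivious bearings and two candidate sets of $R_i$ informed bearings. Let $W=0$, and let the $g_k$ be independent $\mathcal{CN}(0,I/(4T))$ vectors, independent of $D$.*

*There are two jamming strategies, one for each candidate set, with the following property. For every receiver, under at least one of them,*

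$$\frac1K\sum_k\|\hat g_k-g_k\|^2\ge\frac18\Big(1-\frac{M_+L}{KT}\Big)$$

*with probability at least $1/5$. This holds even if the receiver is given $D$, the target parameters and all these bearings.*

The proof is in Appendix E. These messages have norms in $[1/4,1]$ except with probability $2Ke^{-cT}$, and the geometry is arbitrary. Hence the converse applies to scenes that satisfy Assumptions 1–3. It makes no claim about finite alphabets.

Without noise, the demixing program of [1] minimizes $\sum_j\|u_j\|+\lambda\sum_j\|x_j\|$ over all finite representations

$$Y=\sum_j\Theta_N(\xi_j',u_j)+\sum_ja_N(\psi_j')x_j^T .$$

It cannot be used to prove Theorem 1.

**Proposition 1.** *Let Assumption 1 hold with $K=R=R_o=1$, $W=0$, and $g_1,p_1\neq0$. Suppose that $|\phi_1-\psi_1|\le1/(7N)$. With probability at least $1-(3/4)^{T-1}$, there is no $\lambda>0$ for which the true representation is a minimizer.*

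The proof is in Appendix F.

## IV. The Receiver and Its Semidefinite Relaxation

Let $\omega=1/\lceil\Gamma^{C_1}\rceil$ and $\rho=\omega^6$, where $C_1$ is an absolute constant. We write $x\lesssim y$ if $x\le\Gamma^cy$ for an absolute constant $c$ that does not depend on $C_1$. This notation is used finitely many times, and we choose $C_1$ so that every implied factor is at most $1/(100\omega)$. We then choose $C$ so that (5) gives

$$\sqrt{K/L}\le\omega^{30},\qquad\|W\|_F\le\rho\sqrt K. \tag{6}$$

### A. Localization

Let $\ell=\lceil4\log_2L\rceil$, and let $m$ be an even integer with $\delta L/(200\ell)\le m\le\delta L/(100\ell)$. We take $C_0$ large enough that the separation in Assumption 2 is at least $2/m$. The kernel

$$\kappa(x)=\Big(\frac1m\sum_{l=0}^{m-1}e(lx)\Big)^{\ell}$$

satisfies $\kappa(0)=1$ and $|\kappa|\le1$. For $|x|\ge1/m$ it satisfies $|\kappa(x)|\le2^{-\ell}\le L^{-4}$.

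For a candidate $(\tau,\nu)$, define one sum probe and two difference probes, as functions of $(\tau',\nu')$:

$$f_0=\kappa(\tau-\tau')\kappa(\nu'-\nu),\quad f_1=f_0\cdot\big(1-e(\tfrac m2(\tau-\tau'))\big),\quad f_2=f_0\cdot\big(1-e(\tfrac m2(\nu'-\nu))\big).$$

To each probe $f$ associate the matrices

$$V_f=\sum_{a,b=0}^{L-1}\overline{f(a/L,b/L)}\,\Pi(a/L,b/L),\qquad H_f=V_f\Big(DD^H-\frac TLI\Big)V_f^H .$$

We would like to test the spatial matrix $(q*Y)H_f^T(q*Y)^H$ with $q=q_{\rm all}$. Since this filter is unknown, we relax $qq^H$ to a positive semidefinite matrix $Q$ of size $R+1$ and put

$$\mathcal S_f(Q)=\sum_{l,l'}Q_{ll'}Y_lH_f^TY_{l'}^H,\qquad \mathcal E(Q)=\sum_{l,l'}Q_{ll'}\operatorname{tr}(Y_lY_{l'}^H).$$

Take the grid of spacing $\omega^{30}$ in each coordinate of $\xi$. A grid point is *accepted* if there are $Q\succeq0$ and $\gamma\in[\eta^4,N]$ such that

$$\begin{gathered}\operatorname{tr}Q\le1,\qquad\mathcal E(Q)\le\Gamma^4K,\\ \|\mathcal S_{f_0}(Q)-\gamma\, a_{N-R}(\phi)a_{N-R}(\phi)^H\|\le\omega^{28},\qquad \|\mathcal S_{f_1}(Q)\|,\ \|\mathcal S_{f_2}(Q)\|\le\omega^{28}.\end{gathered} \tag{7}$$

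Keep a maximal set of accepted points whose pairwise $\ell_\infty$ distances exceed $3\omega^7$. Round their bearings to the nearest multiples of $\rho$, and give each the message estimate $\hat g=0$. This is the *initial list*. The *box* of an entry is the $\ell_\infty$ ball of radius $\rho$ around its initial position.

The next two propositions hold under the hypotheses of Theorem 1, on one event of probability at least $1-L^{-10}$ that does not depend on the informed waveforms. They are proved in Appendix A.

**Proposition 2.** *For each target, exactly one entry of the initial list has $\xi_k$ in its box. Every other entry satisfies $|q_{\rm inf}(\hat\phi)|\lesssim\rho$.*

### B. Decoding

For $u\in\mathbb C^T$ and $s\in\mathbb C^3$, define the tangent map

$$\mathcal J_n(\xi,g)[u,s]=\Theta_n(\xi,u)+\sum_{c=1}^3s_c\,\partial_c\Theta_n(\xi,g),$$

where $\partial_c$ is the derivative in the $c$th coordinate of $\xi$. Differentiating (3) gives

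$$q*\mathcal J_n(\xi,g)[u,s]=\mathcal J_{n-d}(\xi,g)\big[\mathcal T_q(u,s)\big],\qquad \mathcal T_q(u,s)=\big(q(\phi)u+q'(\phi)s_3g,\ q(\phi)s\big). \tag{8}$$

Filtering therefore preserves each tangent space. As in the Welch-Berlekamp decoder, we can treat the filter and the filtered corrections as separate unknowns.

A *step at scale $t$* starts from a list $(\hat\xi_j,\hat g_j)$ and puts $\hat Y=\sum_j\Theta_N(\hat\xi_j,\hat g_j)$. For each of $\lceil30N^2/\eta\rceil$ equally spaced pointing directions $\phi_0$, it seeks $q\in\mathbb C^{R+1}$ and $(u,s)=(u_j,s_j)_j$ such that

$$\begin{gathered}\|q\|\le1,\qquad\operatorname{Re}q(\phi_0)\ge\eta/2,\qquad\|(u,s)\|\le t/\omega,\qquad\max_j\|s_j\|\le\rho/\omega,\\ \sum_\phi\Big\|\sum_{j:\hat\phi_j=\phi}\Pi(\hat\tau_j,\hat\nu_j)Du_j\Big\|^2\le t^2/\omega^2,\\ \Big\|q*(Y-\hat Y)-\sum_j\mathcal J_{N-R}(\hat\xi_j,\hat g_j)[u_j,s_j]\Big\|_F\le\rho t/\omega .\end{gathered} \tag{9}$$

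This is a second-order cone program. Entry $j$ uses the pointing direction nearest to $\hat\phi_j$, and is deleted if that program is infeasible. Otherwise it computes $(\Delta g,\Delta\xi)=\mathcal T_q^{-1}(u_j,s_j)$, with $\mathcal T_q$ taken at $(\hat\xi_j,\hat g_j)$. The new message is the projection of $\hat g_j+\Delta g$ onto the unit ball. The new position is the projection of $\hat\xi_j+\operatorname{Re}\Delta\xi$ onto the box.

Let $z=(z_k)_{k\le K}$, where $z_k=(g_k-\hat g_k,\ \xi_k-\hat\xi_k)$ is the error of the entry of target $k$.

**Proposition 3.** *Suppose that $\|z\|\le t$ and $\|W\|_F\le\rho t$, and that all entries lie in their boxes with $\|\hat g_j\|\le1$. Suppose also that the list is the initial list or has no ghosts. Then a step at scale $t$ keeps the entries of all targets and reduces $\|z\|$ to at most $\omega t$.*

The receiver of Theorem 1 applies one step at scale $t=2\sqrt K$ to the initial list. Initially $\|z\|^2\le K(1+3\rho^2)\le t^2$. After the step, $\|z\|\le2\omega\sqrt K\le\varepsilon\sqrt K$. Each position error is at most $2\rho\le\varepsilon$, and each ghost still has $|q_{\rm inf}(\hat\phi)|\lesssim\rho$, which is below $\varepsilon\eta$. Together with Section VI, this proves Theorem 1.

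## V. Exact Recovery and Robustness Against Noise

In the absence of ghosts, the step can be repeated.

**Theorem 3.** *Assume the hypotheses of Theorem 1, and let $\sigma>0$ be a known number with $\|W\|_F\le\sigma\le\sqrt K\,\Gamma^{-C}$. Suppose that the initial list has no ghosts, which is automatic if $R_i=0$, or that its ghosts have been removed. On the event of Theorem 1, $O(\log(2K/\sigma))$ steps give*

$$\sum_k\big(\|\hat g_k-g_k\|^2+\|\hat\xi_k-\xi_k\|^2\big)\le\Gamma^{2C}\sigma^2 .$$

*If $W=0$, the iterates converge geometrically to the exact parameters and messages.*

*Proof.* Apply Proposition 3 at the scales $t=2\omega^j\sqrt K$, $j=0,1,\dots$, for as long as $\rho t\ge\sigma$. The final error is less than $\sigma/\rho\le\Gamma^C\sigma$. If $W=0$, the process can continue indefinitely. ∎

This bound does not involve the jammer powers.

## VI. Complexity Analysis

By (6), the grid has $L^2\omega^{-90}\le L^4$ points. Each requires one semidefinite program (7), with matrices of size $O(N)$. A decoding step solves $O(N^2/\eta)$ cone programs, each with $O(L^4T)$ variables.

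All variables are bounded, and the proofs tolerate constant-factor changes in the constraints. Approximate solutions from the ellipsoid method therefore suffice. The running time is polynomial in $L$ and $\log(2+\|Y\|_F)$, and in Theorem 3 also in $\log(2K/\sigma)$. Its exponent does not depend on $K$, $N$ or $R$. We have not optimized the exponents, which are large, and we make no claim about performance at practical record lengths.

## VII. Conclusion

For Gaussian codes, long messages and separated, well-conditioned scenes, a pilot-free ISAC receiver loses one antenna to each oblivious jammer and two to each informed jammer. Convex programming attains this limit whatever the powers and waveforms of the jammers, and no receiver exceeds it for Gaussian messages. Two questions remain open. One is whether exact recovery is possible in polynomial time when ghosts are present. The other is whether the polynomial dependence on $1/\eta$ can be made logarithmic.

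## Appendix A: Proofs of Propositions 2 and 3

Condition on everything that Assumption 1 makes independent of $D$. Let $\mathcal P\subset\mathbb C^L$ be the span of the oblivious waveforms and the transposed rows of $W$, so that $\dim\mathcal P\le2N$. Let $P$ be the orthogonal projection onto $\mathcal P^\perp$.

Each of the following lemmas holds with probability at least $1-L^{-11}$, uniformly in the informed waveforms. They are proved in Appendices B–D.

**Lemma 1.** *We have $\|[\Pi_1D,\dots,\Pi_KD]\|\le\Gamma$. Moreover, for all $n\le N$, all $\xi_k'$ with $\|\xi_k'-\xi_k\|_\infty\le1$, all $v=(v_k)$, and every partial derivative $\partial$ in $\xi$ of order at most two,*

$$\Big\|\sum_k\partial\Theta_n(\xi_k',v_k)\Big\|_F\lesssim\|v\| .$$

**Lemma 2.** *Let $f$ be a probe centered at a grid point, and let $k$ be a target nearest to that point in the delay-Doppler $\ell_\infty$ distance. For every $p\in\mathbb C^{d+1}$, $d<N$, that vanishes at the informed bearings,*

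$$\Big\|(p*Y)H_f^T(p*Y)^H-|p(\phi_k)f(\tau_k,\nu_k)|^2\|g_k\|^2aa^H\Big\|\lesssim\omega^{30}\Big(\|p\|^2+\frac{\|p*Y\|_F^2}K\Big),$$

*where $a=a_{N-d}(\phi_k)$.*

**Lemma 3.** *For all $(u,s)=(u_k,s_k)_{k\le K}$,*

$$\|(u,s)\|\lesssim\Big\|\sum_k\mathcal J_M(\xi_k,g_k)[u_k,s_k]\,P^T\Big\|_F .$$

We also use that a polynomial of degree less than $N$ with $\|q\|\le1$ satisfies $|q(\phi)|\le\sqrt N$ and $|q'(\phi)|\le2\pi N^2$.

### A. Every target is accepted

Let $\xi$ be the grid point nearest to $\xi_k$. Choose $Q=q_{\rm all}q_{\rm all}^H$ and $\gamma=|q_{\rm all}(\phi_k)|^2\|g_k\|^2\in[\eta^4,N]$. This filter removes all jammers, so Lemma 1 gives

$$\|q_{\rm all}*Y\|_F\le\Gamma N\sqrt K+\sqrt N\|W\|_F\le\Gamma^2\sqrt K .$$

The probes are bounded by $2$ and have degree less than $L$. By Bernstein's inequality, their values at $(\tau_k,\nu_k)$ are within $O(\omega^{30})$ of $1,0,0$. Also $|\phi-\phi_k|\le\omega^{30}$. Lemma 2 now shows that the three norms in (7) are $\lesssim\omega^{30}$. Hence $\xi$ is accepted.

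### B. Every accepted point is a target or a ghost

Let $\xi$ be accepted, with $|q_{\rm inf}(\phi)|\ge\rho$, and write $Q=\sum_jq_jq_j^H$. Multiply the three matrices in (7) on the left by the matrix of the filter $q_{\rm inf}$, and on the right by its adjoint. By (3), this replaces each $q_j$ by $q_{\rm inf}q_j$, which vanishes at the informed bearings. It leaves $N-R-R_i=M$ rows.

Apply Lemma 2 to each product $q_{\rm inf}q_j$ and sum over $j$. The first line of (7) shows that the total error is $\lesssim\omega^{30}$. For the nearest target $k$, put

$$w=\|g_k\|^2\sum_j|q_{\rm inf}(\phi_k)q_j(\phi_k)|^2\le N^2,\qquad\gamma'=\gamma|q_{\rm inf}(\phi)|^2\ge\eta^4\omega^{12}.$$

With the probes evaluated at $(\tau_k,\nu_k)$, we obtain

$$\big\|w|f_0|^2a_M(\phi_k)a_M(\phi_k)^H-\gamma'a_M(\phi)a_M(\phi)^H\big\|\lesssim\omega^{28},\qquad w|f_1|^2,\ w|f_2|^2\lesssim\omega^{28}.$$

The $(0,0)$ entry gives $\big|w|f_0|^2-\gamma'\big|\lesssim\omega^{28}$, so $w|f_0|^2\ge\gamma'/2$. The $(1,0)$ entry exists because $M\ge2$, and it then gives $|\phi-\phi_k|\lesssim\omega^{16}$.

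Since $w\le N^2$, we also have $|f_0|>L^{-4}$. Thus $|\tau-\tau_k|$ and $|\nu-\nu_k|$ are less than $1/m$. In this range,

$$2m|\tau-\tau_k|\le|f_1/f_0|\lesssim\omega^8,$$

and the same holds for $\nu$. As $L/m\lesssim1$, we conclude that $\|\xi-\xi_k\|_\infty\le\omega^7$.

By part A and maximality, each target has a retained point within $4\omega^7$. That point has $|q_{\rm inf}(\phi)|\ge\eta/2$, so it lies within $\omega^7$ of a target, which by separation is the same one. Two retained points cannot both lie within $\omega^7$ of one target. All remaining points have $|q_{\rm inf}(\phi)|<\rho$. Rounding moves a bearing by at most $\rho/2$, and Proposition 2 follows. ∎

### C. The decoding program is feasible

Write $\hat{\mathcal J}_k$ for the tangent map at $(\hat\xi_k,\hat g_k)$, with the number of rows clear from the context. All maps $\mathcal T_q$ below are taken at these points. If $z_k=(\Delta g,\Delta\xi)$, then $\Theta(\xi_k,g_k)-\Theta(\hat\xi_k,\hat g_k)-\hat{\mathcal J}_k[z_k]$ equals

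$$\int_0^1\Big(\sum_c\partial_c\Theta(\hat\xi_k+x\Delta\xi,\ \Delta\xi_c\,\Delta g)+(1-x)\sum_{c,c'}\partial_c\partial_{c'}\Theta(\hat\xi_k+x\Delta\xi,\ \Delta\xi_c\Delta\xi_{c'}\,\hat g_k)\Big)dx .$$

Here $\|\Delta\xi\|_\infty\le2\rho$. Ghosts, if present, have $\hat g=0$ and do not contribute to $\hat Y$. Summing over $k$ and using Lemma 1 gives

$$Y-\hat Y=\sum_k\hat{\mathcal J}_k[z_k]+\sum_ra_N(\psi_r)p_r^T+E,\qquad\|E\|_F\lesssim\rho t. \tag{10}$$

Let $\phi_0$ be the pointing direction used by some target. The derivative bound gives $|q_{\rm all}(\phi_0)|\ge\eta/2$. Let $q$ be $q_{\rm all}$ times a phase that makes $q(\phi_0)$ positive. Take $(u_k,s_k)=\mathcal T_qz_k$ for targets and zero for ghosts.

Then $\|(u,s)\|\lesssim t$ and $\max_k\|s_k\|\lesssim\rho$. Lemma 1, applied to the entries on each bearing, shows that the sum in the second line of (9) is $\lesssim t^2$. By (8) and (10), the residual is $\lesssim\rho t$. Thus (9) is feasible.

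### D. Every feasible point is accurate

Take any feasible $(q,u,s)$ for this $\phi_0$. Apply the filter $q_{\rm inf}$ to the residual in (9), and multiply on the right by $P^T$. The first operation removes the informed jammers and the second removes the oblivious ones, exactly.

Ghosts occur only in the initial list, which has at most $1/\rho$ distinct bearings. A bearing that carries a ghost has $|q_{\rm inf}|\lesssim\rho$, so it carries no target entry. By Cauchy-Schwarz and the second line of (9), the ghosts contribute $\lesssim\rho\cdot\rho^{-1/2}t/\omega=\omega^2t$. Put

$$(u_k',s_k')=\mathcal T_{q_{\rm inf}}\big(\mathcal T_qz_k-(u_k,s_k)\big).$$

From (8)–(10),

$$\Big\|\sum_k\hat{\mathcal J}_k[u_k',s_k']P^T\Big\|_F\lesssim\omega^2t,\qquad\|(u',s')\|\lesssim t/\omega,\qquad\max_k\|s_k'\|\lesssim\rho/\omega .$$

Replace $(\hat\xi_k,\hat g_k)$ by $(\xi_k,g_k)$ in the tangent maps. By Lemma 1, this changes the sum by

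$$\lesssim\rho\|(u',s')\|+t\max_k\|s_k'\|\lesssim\rho t/\omega .$$

Lemma 3 therefore gives $\|(u',s')\|\lesssim\omega^2t$.

For a target that uses $\phi_0$, we have $|q_{\rm inf}(\hat\phi_k)|\ge\eta/2$ and $|q(\hat\phi_k)|\ge\eta/4$. Both triangular maps thus have inverses of norm $\lesssim1$. Summing over these targets,

$$\sum_k\|z_k-\mathcal T_q^{-1}(u_k,s_k)\|^2\lesssim\omega^4t^2 .$$

The number of pointing directions is $\lesssim1$. Taking real parts and projecting onto convex sets that contain the true values cannot increase the error. The new error is therefore $\lesssim\omega^2t$, which is at most $\omega t$. This proves Proposition 3. ∎

## Appendix B: Proof of Lemma 1

We begin with a deterministic estimate. Let $X=\operatorname{diag}(x_l)$, where

$$x_l=\frac{l-(L-1)/2}{\sqrt{(L^2-1)/12}} .$$

Then $\sum_l x_l=0$, $\sum_l x_l^2=L$ and $|x_l|\le\sqrt3$. For unit vectors $b_k^\perp\perp b_k$, define

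$$\Phi_{k0}=b_k\otimes\Pi_k,\quad\Phi_{k1}=b_k\otimes\Pi_kF^HXF,\quad\Phi_{k2}=b_k\otimes X\Pi_k,\quad\Phi_{k3}=b_k^\perp\otimes\Pi_k .$$

**Lemma 4.** *For all coefficient vectors $\beta$,*

$$\frac1L\Big\|\sum_k\beta_k\Pi_k\Big\|_F^2\le2\|\beta\|^2,\qquad\Big(1-\frac\delta5\Big)\|\beta\|^2\le\frac1L\Big\|\sum_{k,c}\beta_{kc}\Phi_{kc}\Big\|_F^2\le16\|\beta\|^2 .$$

*Proof.* Let $E_a$ be the projection onto the $a$th coordinate. Then

$$\Pi(\tau,\nu)=\sum_{a,b=0}^{L-1}e(b\nu-a\tau)\,E_bF^HE_aF, \tag{11}$$

and the matrices $E_bF^HE_aF$ are orthogonal, with squared Frobenius norm $1/L$. Hence $L^{-1}\|\cdot\|_F^2$ is the mean square of the coefficient array over $0\le a,b<L$. The factors $F^HXF$ and $X$ multiply this array by $x_a$ and $x_b$.

Let $w$ be the indicator of $n$ consecutive integers, convolved $\ell$ times with the uniform distribution on $\{0,\dots,m-1\}$. Then $0\le w\le1$ and $\sum_l w_l=n$. Its Fourier transform is a Dirichlet kernel times $\kappa$. For $n\le2L$, $|y|\ge1/m$ and $j\le2$, the $j$th derivative of this transform at $y$ is $O(L^{1+j}2^{-\ell})$, because at least $\ell-2$ factors of $\kappa$ remain undifferentiated. If we insert the weight $w_aw_b$ in the mean square, every Gram entry between different targets is therefore $O(L^{-4})$.

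For $n=L+\ell(m-1)$, a translate of $w$ equals one on $\{0,\dots,L-1\}$. This gives the first inequality, with constant $(n/L)^2+O(KL^{-4})\le2$. Applying it to each spatial coordinate of each of the four families gives the upper bound $2(1+3+3+1)=16$.

For $n=L-\ell(m-1)$, the weight is supported in $\{0,\dots,L-1\}$, and the mean of $1-w_aw_b$ is at most $2\delta/100$. The unweighted $4\times4$ Gram block of one target is the identity. Since $1+x_a^2+x_b^2\le7$, the weight lowers it by at most $14\delta/100$. The other entries contribute $O(KL^{-4})$, which proves the lower bound. ∎

We use the following tail bound [20]. A centered $d_1\times d_2$ Gaussian matrix $A$ with $\|\mathbb EAA^H\|,\|\mathbb EA^HA\|\le s^2$ satisfies

$$\mathbb P(\|A\|\ge x)\le(d_1+d_2)e^{-x^2/(2s^2)} .$$

Let $Z=\operatorname{diag}(i2\pi l/L)$ and $\tilde Z=-F^HZF$. Both have norm at most $2\pi$. For an integer $a\ge0$, put $A_a=[\Pi_k(\tilde Z/2\pi)^aD]_{k\le K}$. By Lemma 4 and $KT\le NL$, we may take $s^2=N$. A union bound gives $\|A_a\|\le(a+1)\Gamma$ for all $a$, with the required probability. The case $a=0$ is the first claim.

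For the second claim, expand

$$\Pi(\tau_k+x_k'/L,\ \nu_k+y_k'/L)=e^{y_k'Z}\,\Pi_k\,e^{x_k'\tilde Z},\qquad|x_k'|,|y_k'|\le1,$$

in a power series, and absorb the scalars $(x_k')^a(y_k')^b$ into $v_k$. The resulting series is bounded by

$$\sum_{a,b}\frac{(a+1)(2\pi)^{a+b}}{a!\,b!}\,\Gamma\|v\|\lesssim\|v\| .$$

Derivatives in delay and Doppler add at most two factors $Z$ or $\tilde Z$. In each of the $n$ rows, the bearings and their derivatives contribute scalars of modulus at most $(2\pi N)^2$, which are also absorbed into $v_k$. ∎

## Appendix C: Proof of Lemma 2

By (11), the shifts $\Pi(a/L,b/L)$ are orthonormal for the inner product $L^{-1}\operatorname{tr}(A^HB)$. Thus

$$L^{-1}\operatorname{tr}\big(V_f^H\Pi(\tau',\nu')\big)=f(\tau',\nu') \tag{12}$$

holds at those $L^2$ points. Both sides are trigonometric polynomials with the frequencies in (11), so (12) holds everywhere. Also,

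$$\|V_f\|\le\sum_{a,b}|f(a/L,b/L)|\le2(2L/m+1)^2+2L^{-2}\lesssim1 .$$

Let $d_1,\dots,d_T$ be the columns of $D$. For $u=\sum_tA_td_t$ with fixed matrices $A_t$, put

$$\alpha^2=L^{-1}\sum_t\|A_t\|_F^2,\qquad\mu=(L^{-1}\operatorname{tr}A_t)_{t\le T}.$$

For a fixed vector $u$, put $\alpha=\|u\|$ and $\mu=0$ instead. Let $u'$ be another vector of either kind. We claim that

$$\Big\|u^H\Big(DD^H-\frac TLI\Big)u'-\mu^H\mu'\Big\|_{L^2}\le\frac{3\alpha\alpha'\sqrt T}L+\frac{\alpha'\|\mu\|+\alpha\|\mu'\|}{\sqrt L}. \tag{13}$$

To see this, expand $u^HDD^Hu'=\sum_{s,t,t'}(d_t^HA_t^Hd_s)(d_s^HA_{t'}'d_{t'})$ into Wick products [21]. A Wick polynomial of degree $j$ in the entries of $D$ and degree $j'$ in their conjugates has $L^2$ norm at most $\sqrt{j!\,j'!}\,L^{-(j+j')/2}$ times the Euclidean norm of its coefficients.

The terms that contract $d_s$ with $d_s^H$ sum to $(T/L)u^Hu'$. The other full contraction is $\mu^H\mu'$. Four terms remain.

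- The uncontracted term has norm at most $2\alpha\alpha'\sqrt T/L$.
- Contracting $d_t^H$ with $d_s$ gives the Wick form of $\sum_s\bar\mu_sd_s^Hu'$, with norm at most $\alpha'\|\mu\|/\sqrt L$.
- Contracting $d_s^H$ with $d_{t'}$ similarly gives at most $\alpha\|\mu'\|/\sqrt L$.
- Contracting $d_t^H$ with $d_{t'}$ gives the Wick form of $L^{-1}\sum_sd_s^H(\sum_tA_t'A_t^H)d_s$, with norm at most $\alpha\alpha'\sqrt T/L$.

If $u$ or $u'$ is fixed, the contractions involving its Gaussian factor are absent, and the other bounds still hold. This proves (13).

Now consider the vectors $y_r=\sum_ke(r\phi_k)\Pi_kDg_k$ for $0\le r<N$, together with $\sqrt K$ times an orthonormal basis of $\mathcal P$. Apply (13) to their images under $V_f^H$. Lemma 4 gives $\alpha\lesssim\sqrt K$ in all cases. By (12), the vector $y_r$ has

$$\mu=\sum_ke(r\phi_k)f(\tau_k,\nu_k)g_k .$$

All targets other than the nearest have $|f(\tau_k,\nu_k)|\le2L^{-4}$, so $\|\mu\|\lesssim1$. Since $KT\le NL$, the right side of (13) is $\lesssim\sqrt{K/L}\le\omega^{30}$.

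By hypercontractivity [21], a Gaussian polynomial of degree at most four exceeds $x^2$ times its $L^2$ norm with probability $O(e^{-cx})$. There are at most $3L^3$ probes and $9N^2$ pairs of vectors. Taking $x$ to be a large multiple of $\log L$ shows that all these deviations are $\lesssim\omega^{30}$ simultaneously.

Finally, suppose that $p$ vanishes at the informed bearings. The transpose of row $r$ of $p*Y$ is $\sum_lp_ly_{r+l}+o_r$, with $o_r\in\mathcal P$. The first claim of Lemma 1 gives $\|o_r\|\lesssim\|p*Y\|_F+\sqrt K\|p\|$. Each row is therefore a combination of the vectors above, with coefficients of $\ell_1$ norm $\lesssim\|p\|+\|p*Y\|_F/\sqrt K$.

By sesquilinearity, $(p*Y)H_f^T(p*Y)^H$ equals $UU^H$ up to the stated error, where

$$U=\sum_kp(\phi_k)f(\tau_k,\nu_k)\,a_{N-d}(\phi_k)g_k^T .$$

Dropping all targets but the nearest changes $UU^H$ by $\lesssim KL^{-4}\|p\|^2$. ∎

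## Appendix D: Proof of Lemma 3

We use the following result of Bandeira, Boedihardjo and van Handel [19, Theorem 2.1 of the arXiv version]. Let $H=B_0+\sum_j\gamma_jB_j$, where the $B_j$ are Hermitian of size $d$ and the $\gamma_j$ are independent standard real Gaussians. Let $H_{\rm free}=B_0\otimes1+\sum_jB_j\otimes S_j$, where the $S_j$ form a free semicircular family. Put $\varsigma^2=\|\sum_{j\ge1}B_j^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Then, with probability at least $1-e^{-x^2}$, the spectrum of $H$ lies within

$$O\big(\sqrt{v\varsigma}\,(\log d)^{3/4}+vx\big) \tag{14}$$

of the spectrum of $H_{\rm free}$.

**Change of variables.** Multiply the matrix in Lemma 3 on the left by $G$, which cannot increase its norm, and identify $bx^T$ with $b\otimes x$. We have $\|Ga_M(\phi_k)\|\ge\eta$. Since $M\ge2$, the component of $Ga_M'(\phi_k)$ orthogonal to $b_k$ also has norm at least $\eta$. Let $b_k^\perp$ be its direction, and put $h_k=g_k/\|g_k\|$.

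The matrices $Z$ and $\tilde Z$ of Appendix B are affine functions of $X$ and $F^HXF$, with slopes of modulus between $1$ and $2$. Hence there is a triangular change of variables $(u,s)\mapsto(\tilde u,\tilde s)$, whose inverse has norm $\lesssim1$, that turns the matrix into

$$A(\tilde u,\tilde s)=(I\otimes P)\sum_k\Big(\Phi_{k0}D\tilde u_k+\sum_{c=1}^3\tilde s_{kc}\Phi_{kc}Dh_k\Big).$$

It remains to bound the smallest singular value of the centered Gaussian matrix $A$.

**Second moments.** We have $\sum_{k,c}\|\Phi_{kc}\|^2\le8K$, and $I\otimes P$ has corank at most $2N^2$. This projection therefore reduces the lower bound of Lemma 4 by at most $16N^2K/L$. Applying that lemma separately for each column of $D$ gives

$$(1-\delta/4)I\preceq\mathbb EA^HA\preceq16I .$$

By (4) and (5),

$$\|\mathbb EAA^H\|\le\frac TL\Big\|\sum_kb_kb_k^H\Big\|+\frac{7K}L\le1-0.45\,\delta .$$

This is the only place where the sharp load condition is used. Finally, $\|A\|_F^2\le8K\|D\|_F^2$, so the covariance matrix of the entries of $A$ has norm at most $8K/L$.

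**The free model.** Write $A=\sum_j\gamma_jA_j$. Following [19], realize $S_j=\mathsf c_j+\mathsf c_j^*$ by creation operators, with $\mathsf c_j^*\mathsf c_{j'}=\delta_{jj'}1$. Then $A_{\rm free}=U+V$, where

$$U=\sum_jA_j\otimes\mathsf c_j,\qquad V=\sum_jA_j\otimes\mathsf c_j^* .$$

These satisfy $U^*U=\mathbb EA^HA\otimes1$ and $VV^*=\mathbb EAA^H\otimes1$. Thus $A_{\rm free}$ is bounded below by $\sqrt{1-\delta/4}-\sqrt{1-0.45\delta}\ge\delta/10$.

Apply (14) to

$$H=\begin{pmatrix}I&A\\A^H&0\end{pmatrix}.$$

By the Schur complement, a spectral value $\lambda\ne1$ of $H_{\rm free}$ has $\lambda(\lambda-1)$ in the spectrum of $A_{\rm free}^*A_{\rm free}$. Hence $H_{\rm free}$ has no spectrum in $|\lambda|<\delta^2/200$.

Here $\varsigma\le4$, $v=O(\sqrt{K/L})$ and $d\le L^3$. With $x^2=11\log L$, the quantity (14) is $\lesssim\omega^{15}$, and so is less than $\delta^2/400$. Therefore, for every $y$,

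$$\|Ay\|=\|H(0,y)\|\ge\frac{\delta^2}{400}\|y\| .\qquad∎$$

## Appendix E: Proof of Theorem 2

Write $\mathcal Ag=\sum_k\Theta_N(\xi_k,g_k)$. The jamming signals on all $R_o+2R_i$ bearings form a subspace of $\mathbb C^{N\times L}$. Its codimension is $M_+L$, by the Vandermonde determinant. Its preimage $\mathcal N$ under $\mathcal A$ has dimension $d\ge KT-M_+L$.

Let $g^\circ$ be the orthogonal projection of $g$ onto $\mathcal N$. Decompose

$$\mathcal Ag^\circ=J_0+J_1+J_2,$$

linearly in $g^\circ$, where $J_0$ lies on the oblivious bearings and $J_1,J_2$ lie on the two candidate sets. The reflected vector $\tilde g=g-2g^\circ$ has the same law as $g$, and it is also independent of $D$.

In the first experiment, the message is $g$ and the informed jammers send $-2J_1$. In the second, the message is $\tilde g$ and they send $2J_2$. Each strategy is a function of $D$ and of the transmitted message. Before the oblivious signals are added, the two records differ by

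$$(\mathcal Ag-2J_1)-(\mathcal A\tilde g+2J_2)=2J_0 .$$

In both experiments, let the oblivious jammers send independent white Gaussian waveforms of variance $s^2$. For fixed $(D,g)$, the total variation distance between the two records tends to zero as $s\to\infty$. By dominated convergence, for large $s$ we can couple the experiments so that the records agree with probability at least $0.95$.

Given $D$, the variable $4T\|g^\circ\|^2$ has the gamma distribution with shape $d\ge1$, whose median exceeds $d/2$. With probability at least $0.45$, therefore, the records agree and $\|g^\circ\|^2\ge d/(8T)$. On this event the common output of the receiver is at distance at least $\|g^\circ\|$ from $g$ or from $\tilde g$. In one of the two experiments, the squared error is thus at least $(KT-M_+L)/(8T)$ with probability at least $0.225$. ∎

## Appendix F: Proof of Proposition 1 and Existence of the Scaling

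### A. Failure of atomic norm demixing

Suppose that the true representation is optimal for some $\lambda$. The optimal value is a norm of $Y$. Take a supporting functional $B\in\mathbb C^{N\times L}$ at $Y$, and put $v(\phi)=B^T\overline{a_N(\phi)}$ and $h=g_1/\|g_1\|$. Dual feasibility, with equality at the two true atoms, gives

$$\|D^H\Pi_1^Hv(\phi)\|\le1\ \text{ for all }\phi,\qquad D^H\Pi_1^Hv(\phi_1)=h,\qquad v(\psi_1)=\lambda p_1/\|p_1\| .$$

The function $h^HD^H\Pi_1^Hv(\phi)$ has $N$ consecutive frequencies, is bounded by one, and equals one at $\phi_1$. Center its frequencies and apply Bernstein's inequality. Its modulus at $\psi_1$ is then at least $1-\pi N|\phi_1-\psi_1|\ge1/2$.

It follows that $y=D^H\Pi_1^Hp_1$ satisfies $|h^Hy|\ge\|y\|/2$. This condition does not involve $\lambda$. Since $y$ is an isotropic complex Gaussian vector in $\mathbb C^T$, it has probability $(3/4)^{T-1}$. ∎

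### B. Distinct bearings admit a scaling

If $K\le M$, the vectors $a_k=a_M(\phi_k)$ are linearly independent, and an invertible $G$ makes them orthonormal.

If $K>M$, we use the scaling of Forster [18]. Put $S(x)=\sum_ke^{x_k}a_ka_k^H$, and minimize $\log\det S(x)$ subject to $\sum_kx_k=0$. Every $M\times M$ Vandermonde minor is nonzero. By the Cauchy-Binet formula, the objective is therefore at least a constant plus the sum of the $M$ largest $x_k$. This tends to infinity with $\|x\|$, so a minimizer exists.

At the minimizer, the numbers $e^{x_k}a_k^HS^{-1}a_k$ are equal, and their sum is $M$. Taking $G$ proportional to $S^{-1/2}$ gives $\sum_kb_kb_k^H=(K/M)I$. In both cases, scaling $G$ to norm one gives (4) for some $\eta>0$. ∎
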